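# Optimal Dimension Dependence of Black-Box Optimization with Sparsity-Inducing Nonconvex Nonsmooth Regularizers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth nonconvex loss plus a nonsmooth nonconvex regularizer when only sampled loss values are available. Zhang, Zhang, Gu and Chang proved that $O(d\epsilon^{-4})$ evaluations yield an $\epsilon$-stationary point in dimension $d$. For sparsity-inducing regularizers, including the $\ell_0$ constraint and the $\ell_p$ penalties with $0\le p\le1$, we replace the factor $d$ by $k(\varphi(d)+\log(k/\epsilon))$, where $k$ is a sparsity parameter. Here $\varphi(d)=\log d/\log\log d$ with two evaluations per sample, and $\varphi(d)=\log\log d$ with three. Gradients may be dense, and the noise needs only a second moment. We also prove lower bounds for all randomized algorithms. Both functions $\varphi$ are optimal, and no fixed number of evaluations per sample improves on the second.

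## KEYWORDS

Gradient-free optimization, subspace selection, oracle complexity

## 1 INTRODUCTION

When a model is reachable only through an API, the cost of tuning it is the number of loss evaluations. Zhang et al. [21] cast subspace selection for prompt tuning as the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_\xi f(x;\xi),\tag{1}$$

where $r$ promotes sparsity. Their main theorem shows that the method ZO-MB-SPG needs $O(d(\sigma^2+M^2)L\Delta\epsilon^{-4})$ evaluations. The parameters $L$, $\Delta$, $\sigma^2$ and $M$ bound the smoothness, initial gap, gradient variance and gradient norm.

For $r=0$, a factor $d$ is unavoidable [19]. In subspace selection, however, the aim is to choose a few directions among many. We determine how the cost then depends on the number of candidates. The answer depends on the number $J$ of evaluations made on each sample:

$$\varphi_2(d)=\frac{\log d}{\log\log d},\qquad\varphi_J(d)=\log\log d\quad(J\ge3).$$

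This paper makes three contributions.

- We replace $d$ in the bound of [21] by $k\min\{\log(ed/k),\,\varphi_J(d)+\log(k(\sigma^2+M^2)/\epsilon^2)\}$. This is never larger than $d$, and $k=d$ recovers their bound for every regularizer they allow.
- We strengthen the conclusion to a certificate that also compares the output with points on other supports. Only the mean loss needs a Lipschitz gradient.
- We prove that $\varphi_J(d)$ is optimal for every fixed $J\ge2$. In an explicit range of parameters, the minimax complexity is $\Theta(k\varphi_J(d)\sigma^2L\Delta\epsilon^{-4})$.

## 2 RELATED WORKS

### 2.1 Black-Box Optimization

The $O(d\epsilon^{-4})$ rate for $r=0$ is due to Ghadimi and Lan [9], and Xia and Yuan [19] proved a matching lower bound. Variance reduction improves the exponent of $\epsilon$ for smooth samples but keeps the factor $d$ [11]. Xu et al. [20] analyzed first-order methods with nonconvex regularizers. Our descent argument follows theirs and that of [21].

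Weaker dependence on $d$ is known under other assumptions. ZORO [4] and GraCe [16] assume approximately sparse gradients, and GraCe attains $\log\log d$ for a noiseless loss. Shao and Albayrak [18] obtain logarithmic dependence in a non-Euclidean geometry. SZOHT [7] assumes restricted strong convexity and converges up to a residual error.

Our lower bound builds on zero-chains [5], rarely informative samples [1], and the split into a chain and a workspace used in [19]. Sparsity forces us to erase the workspace after each stage.

### 2.2 Adaptive Sparse Recovery

Hashing and median sketches are standard [6]. Indyk et al. [10] locate a dominant coordinate of a fixed vector with $O(\log\log d)$ adaptive linear measurements, and Kunsch and Wnuk [13] treat sup-norm recovery. Our three-point decoder adapts the ratio test of [10] to a vector that changes with every sample. Our lower bound for $J\ge3$ uses the idea of geometrically growing information from [15, 12].

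With two points per sample, the ratio test is unavailable. Our two-point upper and lower bounds are motivated by the doubly logarithmic capacity of channels with unknown random gain [14].

## 3 COORDINATE LOCALIZATION FOR GRADIENT ESTIMATION

### 3.1 Brief Review of ZO-MB-SPG

ZO-MB-SPG takes proximal steps with a gradient estimate of Euclidean error $\epsilon$, which is where the factor $d$ arises. A sparse proximal step needs only an entrywise error of about $\epsilon/\sqrt k$. A union bound over coordinates gives this at a cost logarithmic in $d$. To go below the logarithm, we estimate the large entries first and find their indices afterwards.

### 3.2 Our Gradient Estimator

Fix an integer $n\ge2$, and put $V=2(\sigma^2+M^2)$ and $\tau=\sqrt{V/n}$. A *probe* in direction $u\in[-1,1]^d$ uses two evaluations and returns $Y(u)\approx\langle G,u\rangle$ for a fresh stochastic gradient $G$. A third evaluation gives a second direction with the same $G$. Section 4.2 defines probes precisely.

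For $J=2$, set
$$q=16\lceil\varphi_2(d)\rceil,\qquad K'=\lceil4\log d/\log q+2\log_2n\rceil,\qquad N=4nK'.$$
For $J=3$, set
$$q=0,\qquad K'=\lceil\log_{3/2}\log_2(4dn)\rceil,\qquad N=\lceil2n(K'+\log n)\rceil.$$
Let $B=(64^qN^4)^4$, and let $K$ be the least odd integer with $K\ge2\log_2B$. All random signs and labels below are independent and uniform.

**Algorithm 1: Localized Gradient Estimator**

*Phase 1 (Hashing).* Give each $i\in[d]$ a bucket $h(i)\in[B]$ and a sign $s_i$.

*Phase 2 (Bucket Selection).* Make $K$ groups of $n$ probes. Each probe draws fresh signs $\kappa_b$ and uses $u_i=s_i\kappa_{h(i)}$. Let $\hat\gamma_b$ be the median of the $K$ group averages of $\kappa_bY(u)$. Select the nonempty buckets with $|\hat\gamma_b|\ge40\tau$.

*Phase 3 (Decoding).* For each selected bucket $b$, find an index $i_b$ using directions supported in that bucket.

- **If $J=2$:** for $m=1,2,4,\dots$, run $K'$ trials. A trial draws signs and labels $\ell_i\in[q]$, sets $u_i=\pm8^{-\ell_i}$, and averages $m$ probes to get $\bar Y$. Index $i$ receives a vote if $8^{\ell_i}|\bar Y|/|\hat\gamma_b|\in[\frac12,\frac32]$. Stop at the first $m$ for which some index has at least $K'/2$ votes, and return that index.
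- **If $J=3$:** let $S$ be the bucket. For $t=0,\dots,K'-1$, put $q_t=2^{\lceil(3/2)^t\rceil}$ and draw signs and labels $\ell_i\in[q_t]$. Set $u_i=\pm1$ and $u_i'=u_i\ell_i/q_t$ on $S$, and zero elsewhere. Probe $(u,u')$ until $|Y(u)|\ge8\tau$. Keep the $i\in S$ whose label is the integer nearest to $q_tY(u')/Y(u)$. At the end, return the unique survivor.

*Output.* Set $\hat g_{i_b}=s_{i_b}\hat\gamma_b$ and all other entries to zero. Use $\hat g=0$ instead if Phase 3 would exceed $N$ probes in total, if it fails to return an index, or if $\|\hat g\|>2\sqrt V$. Finally, add a uniform vector from $[-\tau,\tau]^d$.

If $\log(ed/k)\le\varphi_J(d)+\log n$, we use a *plain variant* instead. It computes the medians of Phase 2 with $h(i)=i$, $s_i=1$ and the least odd $K\ge\log_2(d/k)+4$. It returns $\hat\gamma$ plus the uniform vector. For $d<16$ we read $\varphi_J(d)=\infty$.

## 4 OPTIMIZATION ALGORITHM

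### 4.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\iota_k$ for the indicator function of $\{\|x\|_0\le k\}$. The Fréchet and limiting subdifferentials are $\hat\partial F$ and $\partial F$. Constants $c,C>0$ may change between lines and depend at most on $J$.

The criterion in [21] is $\operatorname{dist}(0,\hat\partial F(x))$. For $r=\iota_k$, it vanishes at any point with $k$ nonzero entries whose gradient is zero on its support, however poor that support is. We therefore also control

$$\mathcal S(x)=\sup_{y\ne x}\frac{[F(x)-F(y)-2L\|y-x\|^2]_+}{\|y-x\|},$$

an approximate relative of $L$-stationarity [3]. Both measures are $+\infty$ outside $\operatorname{dom}r$.

The point $x$ minimizes $F(y)+\mathcal S(x)\|y-x\|+2L\|y-x\|^2$. Fermat's rule and the inclusion $\partial(F+g)\subseteq\partial F+\partial g$ for locally Lipschitz $g$ [17, 10.1 and 10.10] therefore give $\operatorname{dist}(0,\partial F(x))\le\mathcal S(x)$.

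### 4.2 Problem Formulation and Zeroth-Order Probes

A *$J$-point algorithm* knows $r$. In each round it chooses $J$ points of $\mathbb R^d$ and receives their exact values under one fresh sample $f(\cdot;\xi)$. ZO-MB-SPG is a two-point algorithm.

For each call of Algorithm 1 at a point $x$, put $\nu=\tau/(12L)$, draw $j$ uniformly from $[j_{\max}]$, and set $\mu=2^{-j}\nu/d$. Here $j_{\max}$ is a polynomial in $d$ and $n$, fixed in Appendix A.2. Each probe draws a fresh $\xi$ and a uniform $z$ in the ball of radius $\nu$ around $x$, and returns

$$Y(u)=\frac{\sqrt d}{\mu}\Big(f\big(z+\mu u/\sqrt d;\xi\big)-f(z;\xi)\Big).$$

The random scale removes the need for smooth samples. The proof in [21] uses that property when it bounds the second moment of its estimator.

### 4.3 Zeroth-Order Localized Proximal Gradient Method

**Algorithm 2.** Let $\eta=1/(2L)$. For $t=0,\dots,T-1$, compute $\hat g_t$ at $x_t$ by Algorithm 1 and choose $x_{t+1}\in\operatorname{prox}_{\eta r}[x_t-\eta\hat g_t]$. Output $x_R$ with $R$ uniform in $[T]$.

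The first two assumptions correspond to those of [21].

**Assumption 1.** *The samples are jointly measurable and $C^1$ in $x$, and:*

1. *$\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$;*
2. *$F(x_0)-\inf F\le\Delta$;*
3. *$\nabla f$ is $L$-Lipschitz;*
4. *$\|\nabla f(x_t)\|\le M$ at all iterates.*

**Assumption 2.** *The function $r$ is proper and lower semicontinuous, and an element of $\operatorname{prox}_{\eta r}[x]=\operatorname{argmin}_y\{r(y)+\|y-x\|^2/(2\eta)\}$ can be computed for every $x$.*

**Assumption 3.** *For an integer $1\le k\le d$, one of the following holds.*

- *(A) Every point of $\operatorname{dom}r$ has at most $k$ nonzero entries.*
- *(B) For some $\lambda>0$, $r(x)=\sum_ir_i(x_i)$ with $r_i(0)=0$ and $r_i(t)\ge\min\{\lambda|t|,\lambda^2/L\}$. Moreover, $F(x_0)-\inf f\le\Delta$ and $k\ge(M^2+L\Delta)/\lambda^2$.*

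Case (A) with $k=d$ is no restriction. The condition on $r$ in case (B) holds for MCP, SCAD and capped $\ell_1$. It also holds for $\lambda_0\sum_i|x_i|^p$ with $0\le p\le1$, taking $\lambda=(\lambda_0L^{1-p})^{1/(2-p)}$.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Under Assumptions 1–3, let $J\in\{2,3\}$, $T\ge1$ and $n\ge\max\{2,\,C_1kVT/(L\Delta)\}$. Put*
$$\Phi=\min\{\log(ed/k),\ \varphi_J(d)+\log n\}.$$
*Then Algorithm 2 is a $J$-point algorithm that makes $O(Tn\Phi)$ evaluations, and*
$$\mathbb E\,\mathcal S(x_R)^2\le146\,L\Delta/T.$$
*The same bound holds for $\mathbb E\operatorname{dist}(0,\hat\partial F(x_R))^2$ in case (B), and in case (A) when $k=d$ or $r=\iota_k$.*

Taking $T=\lceil146L\Delta/\epsilon^2\rceil$ and the least admissible $n$ gives the complexity.

**Corollary 1.** *If $\epsilon^2\le\min\{L\Delta,\sigma^2+M^2\}$, the expectations in Theorem 1 are at most $\epsilon^2$ after*
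$$O\!\left(\frac{k(\sigma^2+M^2)L\Delta}{\epsilon^4}\,\min\Big\{\log\frac{ed}k,\ \varphi_J(d)+\log\frac{k(\sigma^2+M^2)}{\epsilon^2}\Big\}\right)$$
*evaluations.*

**Remark 1.** Since $k\log(ed/k)\le d$, this bound never exceeds that of [21] by more than a constant factor. For a general $r$ in case (A) with $k<d$, the guarantee covers $\mathcal S$ and $\partial F$, but we do not claim it for $\hat\partial F$.

## 5 LOWER BOUNDS

**Theorem 2.** *Fix $J\ge2$. Let $k\ge4$ and $\epsilon\le c\min\{\sigma,M,\sqrt{L\Delta}\}$. Suppose that $d\ge C(k\sigma/\epsilon)^{16}$ if $J=2$, and that $\log d\ge C(k\sigma/\epsilon)^3$ if $J\ge3$. Consider any randomized $J$-point algorithm that makes at most*
$$c\,k\,\varphi_J(d)\,\frac{\sigma^2}{\epsilon^2}\,\min\Big\{k,\frac{L\Delta}{\epsilon^2},\frac{M^2}{\epsilon^2}\Big\}\tag{2}$$
*rounds. For each regularizer below, there is a loss satisfying Assumption 1, with $x_0=0$ and $\|\nabla f\|\le M$ everywhere, on which the output $\hat x$ satisfies the stated inequality with probability at least $1/2$.*

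- *(a) For $r=\iota_k$: $\mathcal S(\hat x)\ge2\epsilon$.*
- *(b) For $r=\lambda\|\cdot\|_1$ and for $r=\lambda\|\cdot\|_1+\iota_k$, with $\lambda$ a fixed absolute multiple of $\epsilon/\sqrt k$: $\operatorname{dist}(0,\partial F(\hat x))\ge2\epsilon$.*

**Remark 2.** Part (b) also applies to the criterion of [21], because $\hat\partial F\subseteq\partial F$. With the other parameters fixed, Corollary 1 and Theorem 2 have the same order in $d$. If $k\gtrsim L\Delta/\epsilon^2$ and $L\Delta\lesssim M^2\lesssim\sigma^2$, then for all large $d$ the minimax complexity of reaching $\mathbb E\mathcal S^2\le\epsilon^2$ in case (A) is
$$\Theta\big(k\,\varphi_J(d)\,\sigma^2L\Delta\,\epsilon^{-4}\big).$$

## 6 CONCLUSIONS

With a sparsity-inducing regularizer, the dimension enters the complexity of (1) as $\log d/\log\log d$ for two-point algorithms, and as $\log\log d$ for any larger fixed number of points.

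The results concern exact function values. The constants are large, the radius $\mu$ can be exponentially small, and we report no experiments. Our hard instances do not have $L$-smooth samples, so that stronger assumption may allow better rates in the other parameters. We leave joint optimality outside the range of Remark 2 open.

## REFERENCES

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.

[2] B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

[3] A. Beck and Y. Eldar. 2013. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.* 23.

[4] H. Cai, D. McKenzie, W. Yin, and Z. Zhang. 2022. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.* 32.

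[5] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.

[6] M. Charikar, K. Chen, and M. Farach-Colton. 2002. Finding frequent items in data streams. In *ICALP*.

[7] W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. 2022. Zeroth-order hard-thresholding: Gradient error vs. expansivity. In *NeurIPS*.

[8] J. Dorronsoro. 1985. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95.

[9] S. Ghadimi and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.

[10] P. Indyk, E. Price, and D. Woodruff. 2011. On the power of adaptivity in sparse recovery. In *FOCS*.

[11] K. Ji, Z. Wang, Y. Zhou, and Y. Liang. 2019. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. In *ICML*.

[12] A. Kamath and E. Price. 2019. Adaptive sparse recovery with limited adaptivity. In *SODA*.

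[13] R. Kunsch and M. Wnuk. 2024. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098.

[14] A. Lapidoth and S. Moser. 2003. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. *IEEE Trans. Inf. Theory* 49.

[15] E. Price and D. Woodruff. 2013. Lower bounds for adaptive sparse recovery. In *SODA*.

[16] R. Qiu and H. Tong. 2024. Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. In *ICML*.

[17] R. T. Rockafellar and R. Wets. 1998. *Variational Analysis*. Springer.

[18] W. Shao and S. Albayrak. 2022. Adaptive zeroth-order optimisation of nonconvex composite objectives. arXiv:2208.04579.

[19] Y. Xia and X.-T. Yuan. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[20] Y. Xu, R. Jin, and T. Yang. 2019. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In *NeurIPS*.

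[21] H. Zhang, H. Zhang, B. Gu, and Y. Chang. 2024. Subspace selection based prompt tuning with nonconvex nonsmooth black-box optimization. In *KDD*.

## APPENDIX

## A PROOF OF THEOREM 1

### A.1 Probes Are Nearly Linear

For a probe with randomness $(z,\xi)$, let $G$ be the average of $\nabla f(\cdot;\xi)$ over the ball of radius $\mu$ around $z$. Call $Y(u)-\langle G,u\rangle$ the *defect*. The next lemma is a simple form of quantitative differentiation [8].

**Lemma 1.** *Given $j$, the vectors $G$ are i.i.d. with $\mathbb E\|G\|^2\le V$, and their mean $g$ satisfies $\|g-\nabla f(x)\|\le\tau$. Averaged over $j$, the defect of each adaptively chosen direction has second moment at most $20(d+3)^5V/j_{\max}$.*

*Proof.* Within distance $3\nu$ of $x$, we have $\mathbb E\|\nabla f(\cdot;\xi)\|^2\le\sigma^2+(M+\tau/4)^2\le V$. Jensen's inequality and the smoothness of $f$ give the first claims.

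Take a $(d/\nu)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ within distance $(1+1/d)\nu$ of $x$ and to $0$ beyond $(1+2/d)\nu$. Replacing the sample by $\psi=\chi\cdot(f(\cdot;\xi)-f(x;\xi))$ changes neither $Y$ nor $G$. On the support of $\chi$ we have $\mathbb E(f(y;\xi)-f(x;\xi))^2\le V\|y-x\|^2$. Hence, with $\mathrm{vol}_\nu$ the volume of a ball of radius $\nu$,
$$\mathbb E\int\|\nabla\psi\|^2\le e^2(d+3)^2V\,\mathrm{vol}_\nu.\tag{3}$$

Let $\hat\rho$ be the characteristic function of the uniform law on the unit ball. Then $|1-\hat\rho(\omega)|\le\|\omega\|$, and the divergence theorem gives $|\hat\rho(\omega)|\le d/\|\omega\|$. Put $v=u/\sqrt d$. As a function of $z$, the defect is obtained from $\sqrt d\,\psi$ by the Fourier multiplier
$$\frac{e^{i\mu\langle\omega,v\rangle}-1}{\mu}-i\langle\omega,v\rangle\hat\rho(\mu\omega).$$
Its modulus is at most $\frac32\mu\|\omega\|^2$ and at most $(d+2)/\mu$. Uniformly in $u$, it is therefore at most $(d+2)\|\omega\|\min\{\mu\|\omega\|,(\mu\|\omega\|)^{-1}\}$. The squares of this minimum sum to at most $8/3$ over dyadic $\mu$. Plancherel's theorem and (3) yield
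$$\sum_j\sup_u\mathbb E[\text{defect}^2\mid j]\le\tfrac83e^2d(d+2)^2(d+3)^2V\le20(d+3)^5V.$$
Each direction is chosen before its pair $(z,\xi)$ is drawn, so the last claim follows. ∎

### A.2 Accuracy of the Estimator

**Lemma 2.** *Algorithm 1 makes $O(n\Phi)$ probes. Its error can be written as $\hat g-\nabla f(x)=e'+e''$, with $\|e'\|_\infty\le50\tau$ and $\mathbb E\|e''\|^2\le Ck\tau^2$.*

*Proof.* For $J=2$ we have $\log q\ge\frac12\log\log d$. Thus $K$ and $K'$ are $O(\varphi_J(d)+\log n)$ for both values of $J$, and $K=O(\log(ed/k))$ in the plain variant. This gives the probe count.

Put $Q=\max\{8^q,8dn\}$, or $Q=1$ in the plain variant. Note that every $q_t$ is at most $8dn$. By Lemma 1, a polynomial $j_{\max}$ makes the expected sum of all squared defects at most $\tau^2/(4dnQ^2)$. With probability at least $1-1/n$, every defect is then at most $\tau/(2Q)$.

All other probabilities below are conditional on $j$. The bias $g-\nabla f(x)$ and the final uniform vector contribute at most $2\tau$ per entry, and we put them in $e'$. It remains to compare the unperturbed estimate with $g$.

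*Medians.* Fix the hash and the signs $s_i$, and let $H_b=\sum_{h(i)=b}s_iG_i$. Without defects, $\kappa_bY$ has mean $\mathbb EH_b$ and second moment $\mathbb E\|H\|^2$. A median can be far from the mean only if half of the group averages are. By Chebyshev's inequality, the defect-free median $\gamma_b^\circ$ satisfies
$$\Pr\Big(|\gamma_b^\circ-\mathbb EH_b|>t\sqrt{\mathbb E\|H\|^2/n}\Big)\le(2/t)^K\qquad(t\ge1).\tag{4}$$
Defects move each median by at most the largest defect.

*Plain variant.* By (4),
$$\mathbb E\sum_i\big(|\gamma_i^\circ-g_i|-4\tau\big)_+^2\le d\tau^2\int_4^\infty2t(2/t)^K\,dt\le16d\tau^22^{-K}\le k\tau^2.$$
Putting this excess and the effect of the defects into $e''$ proves the claim.

For the three-phase estimator, we show that each step below fails with probability $O(1/n)$.

*Phase 1.* Let $v_i=\mathbb EG_i^2$. In each nonempty bucket, call an index $X_b$ of largest $v_i$ the *leader*, and let $\beta_b$ be the sum of the other $v_i$. Then $\beta_b^2$ is at most the sum of $v_iv_{i'}$ over ordered pairs $i\ne i'$ in the bucket. Hence $\mathbb E\sum_b\beta_b^2\le V^2/B$.

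Over the signs, the fourth moment of $\mathbb EH_b-s_{X_b}g_{X_b}$ is at most $3\beta_b^2$. Over the hash and signs, the second moment of $\mathbb E\|H\|^2-\sum_iv_i$ is $\frac2B\sum_{i\ne i'}(\mathbb EG_iG_{i'})^2\le2V^2/B$. Since $B\ge n^{16}$, Markov's inequality lets us assume, for all $b$,
$$\beta_b\le VB^{-1/4}\le\tau^2,\qquad|\mathbb EH_b-s_{X_b}g_{X_b}|\le\tau,\qquad\mathbb E\|H\|^2\le2V.$$

*Phase 2.* By (4) with $t=4$ and a union bound, we may assume $|\hat\gamma_b-s_{X_b}g_{X_b}|\le8\tau$ for all $b$. Then selected leaders have $|g_{X_b}|\ge32\tau$, other leaders have $|g_{X_b}|\le48\tau$, and non-leaders have $|g_i|\le\tau$. In particular, at most $n$ buckets are selected. Condition on these two phases, and write $X=X_b$.

*Phase 3 for $J=2$.* Let $m_b$ be the least power of two with $m_b\ge v_X/\tau^2$. The trials with $m\le m_b$ use at most $\sum_b4K'v_{X_b}/\tau^2\le N$ probes. Draw all their randomness in advance.

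In one trial, let $\bar G$ be the average of the vectors $G$. Because of the random signs, $\sum_{i\ne X}u_i\bar G_i$ has second moment at most $\beta_b$. Its modulus exceeds $8^{-q}\tau/2$ with probability at most $4n/N^4$. We may therefore assume $|\bar Y-u_X\bar G_X|\le8^{-q}\tau$ in all these trials. The voting statistic of $i$ is then within $1/40$ of
$$Z_i=8^{\ell_i-\ell_X}|\bar G_X|/|\hat\gamma_b|.$$

A vote for $i\ne X$ requires $Z_i\in[0.4,1.6]$. Given $\ell_X$ and $\bar G_X$, at most one value of $\ell_i$ achieves this. So it happens in half of $K'$ trials with probability at most $2^{K'}q^{-K'/2}\le q^{-K'/4}\le1/(dn^2)$. A union bound over $d$ indices and at most $2n$ values of $m$ excludes wrong answers.

The leader receives a vote whenever $|\bar G_X-g_X|\le8\tau$, since then $Z_X\in[0.6,1.4]$. At $m=m_b$ this fails with probability at most $1/64$ per trial. Hence the leader has too few votes with probability at most $4^{-K'}\le n^{-4}$. All selected leaders are thus found within the budget.

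*Phase 3 for $J=3$.* Draw in advance the labels, the signs, and a sequence of samples for every bucket and round. Let $S_t$ contain the indices of the bucket whose labels agree with those of $X$ before round $t$. A non-leader lies in $S_t$ with probability $1/\Pi_t$, where
$$\Pi_t=q_0\cdots q_{t-1}\ge2^{2(3/2)^t-2}\ge q_t^2/16.$$
The contribution of $S_t\setminus\{X\}$ to either response has second moment at most $\beta_b/\Pi_t$. Its modulus exceeds $\tau/(2q_t)$ with probability at most $64n/N^4$. The first $N$ samples of all buckets and rounds give at most $2nK'N\le N^2$ responses, so we may assume this never happens among them.

If $S=S_t$, then $|q_tY(u')-\ell_XY(u)|\le2\tau$. Once $|Y(u)|\ge8\tau$, rounding returns $\ell_X$, and the new set is $S_{t+1}$. The expected total number of surviving non-leaders is at most $d/\Pi_{K'}\le1/n$.

It remains to bound the waiting time. Cauchy–Schwarz gives
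$$\Pr(|G_X|\ge|g_X|/2)\ge\frac{g_X^2}{4v_X}\ge\pi_b:=\frac{\tau^2}{v_X}\ge\frac1n,$$
and this event ends the round. The waiting times are therefore dominated by independent geometric variables $W$ with parameters $\pi_b$. These satisfy $\mathbb Ee^{W/(2n)}\le(1-\frac1{2n\pi_b})^{-1}\le e^{1/(n\pi_b)}$. Since $\sum_b1/\pi_b\le n$, their total exceeds $N$ with probability at most $e^{K'-N/(2n)}\le1/n$.

*Conclusion.* With probability $1-O(1/n)$, the estimate is within $48\tau$ of $g$ in every entry. Its norm is then at most $\frac54\|g\|$, so it is not discarded, and we take $e''=0$. On the remaining event, its distance from $g$ is at most $3\sqrt V$, and we put the difference in $e''$. Thus $\mathbb E\|e''\|^2=O(V/n)=O(\tau^2)$. ∎

### A.3 Descent and Stationarity

Write $e_t=\hat g_t-\nabla f(x_t)$. We first construct a vector $\tilde e_t$ and a number $\varepsilon_t$ such that
$$x_{t+1}\in\operatorname{prox}_{\eta r}\big[x_t-\eta(\nabla f(x_t)+\tilde e_t)\big],\qquad|\langle\tilde e_t,y-y'\rangle|\le\varepsilon_t\|y-y'\|\quad(y,y'\in\operatorname{dom}r).\tag{5}$$

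In case (A), take $\tilde e_t=e_t$ and $\varepsilon_t=50\tau\sqrt{2k}+\|e_t''\|$. Then $\mathbb E\varepsilon_t^2\le Ck\tau^2$.

In case (B), we have $r_i(y)+Ly^2>\lambda|y|$ for $y\ne0$. So the scalar proximal map sends all of $[-\eta\lambda,\eta\lambda]$ to zero. Let
$$A_t=\{i:|x_{t,i}|>\eta\lambda/2\ \text{ or }\ |\partial_if(x_t)|>\lambda/4\},\qquad\text{so that}\quad|A_t|\le\frac{4Lr(x_t)+16M^2}{\lambda^2}.$$
Obtain $\tilde e_t$ from $e_t$ by zeroing each entry $i\notin A_t$ with $|e_{t,i}|\le\lambda/4$. The proximal output in such a coordinate is zero before and after the change. Hence (5) holds with $\varepsilon_t=\|\tilde e_t\|$.

The choice of $n$ gives $\tau^2\le\lambda^2/C_1$, so $\lambda/4\ge100\tau$ for large $C_1$. The remaining entries outside $A_t$ then satisfy $|e_{t,i}|\le2|e''_{t,i}|$, and
$$\varepsilon_t\le50\tau\sqrt{|A_t|}+3\|e_t''\|.$$
Thus $\mathbb E\varepsilon_t^2\le Ck\tau^2$ provided that $\mathbb Er(x_t)\le2\Delta$.

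Choose $C_1$ so that $Ck\tau^2\le L\Delta/T$ in both cases, and let $\delta_t=\|x_{t+1}-x_t\|$. Comparing $x_{t+1}$ with $x_t$ in (5) and using smoothness,
$$F(x_{t+1})\le F(x_t)+\varepsilon_t\delta_t-\tfrac L2\delta_t^2\le F(x_t)+\varepsilon_t^2/L-\tfrac L4\delta_t^2.\tag{6}$$
We claim that $\mathbb E\varepsilon_t^2\le L\Delta/T$ for all $t<T$. Only case (B) needs an argument. If the claim holds before time $t$, then (6) gives $\mathbb EF(x_t)\le F(x_0)+\Delta$. Hence $\mathbb Er(x_t)\le\mathbb EF(x_t)-\inf f\le2\Delta$, and the claim holds at time $t$. Summing (6) now gives $\sum_tL^2\mathbb E\delta_t^2\le8L\Delta$.

Next, compare $x_{t+1}$ with an arbitrary $y$ in (5), and add the smoothness lower bound for $f$ at $x_{t+1}$. This gives
$$F(y)\ge F(x_{t+1})+\langle w_t,y-x_{t+1}\rangle-\tfrac{3L}2\|y-x_{t+1}\|^2,$$
where $w_t=\nabla f(x_{t+1})-\nabla f(x_t)-2L(x_{t+1}-x_t)-\tilde e_t$. Therefore $\mathcal S(x_{t+1})\le3L\delta_t+\varepsilon_t$ and $w_t\in\hat\partial F(x_{t+1})$.

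In case (B), and when $k=d$, we also have $\|w_t\|\le3L\delta_t+\varepsilon_t$. When $r=\iota_k$, the uniform perturbation ensures that $x_{t+1}$ has exactly $k$ nonzero entries almost surely. Nearby feasible points share its support. The restriction of $w_t$ to that support is thus a Fréchet subgradient, and it obeys the same norm bound.

Finally,
$$\frac1T\sum_t\mathbb E(3L\delta_t+\varepsilon_t)^2\le(18\cdot8+2)\frac{L\Delta}T=\frac{146L\Delta}T.\qquad∎$$

## B PROOF OF THEOREM 2

Auxiliary symbols are defined afresh in this appendix. We construct a normalized instance and rescale it at the end.

### B.1 The Hard Function

Let $s=\lfloor k/4\rfloor$, $D=\lfloor d/k\rfloor$ and $1\le T\le s$. Split $x=(z,w)$, with $w$ indexed by $[s]\times[D]$, and mark $T$ disjoint blocks of $D$ coordinates in $z$.

Stage $j\in[T]$ has a *key*, which is a uniform coordinate of block $j$. It also has a direction $\theta_j$ distributed as
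$$\theta=s^{-1/2}\sum_{l=1}^se_{(l,X_l)},\qquad X_l\text{ uniform in }[D].$$
All these choices are independent. Let $a_j$ be the entry of $z$ at key $j$, and let $b_j=\langle\theta_j,w\rangle$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put $\chi=1-\psi$. Fix a smooth nondecreasing $\phi\ge0$ with $\phi'$ compactly supported and $\phi'\ge3$ on $[-1,2]$. Set
$$R_0=4+\|\psi'\|_\infty\|\phi\|_\infty,\qquad W_j=6R_0+3b_j+\psi(b_j)\phi(a_j).$$
For $\|w\|\le2R_0$, we have $0\le W_j\le\bar W:=12R_0+\|\phi\|_\infty$. Fix a smooth nondecreasing $P$ that vanishes on $(-\infty,1]$, is constant on $[5,\infty)$, and has $P'\ge5+\|\psi'\|_\infty\bar W$ on $[2,4]$. Define
$$\Gamma_j=\chi(a_j-1)\,\chi\Big(1+\sum_{l<j}\chi(a_l-2)\Big),\qquad H=\sum_jP(a_j)+\chi\Big(\frac{\|w\|}{R_0}\Big)\sum_j\Gamma_jW_j.$$

The gate $\Gamma_j$ and all its derivatives vanish unless $j$ is the first index with $a_j<3$. Its first two derivatives are bounded by absolute constants, because the inner sum is at most $1$ on its support and $\chi'^2\le2\|\chi''\|_\infty\chi$. Hence
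$$0\le H\le CT,\qquad\|\nabla H\|\le C_2\sqrt T,\qquad\|\nabla^2H\|\le C$$
for an absolute $C_2$. Put $R=(C_2+1)\sqrt T$. Let $h_R(z)$ equal $\|z\|^2/2$ for $\|z\|\le R$, and $R\|z\|-R^2/2$ otherwise. Define
$$f(x)=h_R(z)+h_{R_0}(w)-\chi(\|z\|/R)\,H(x).$$
Then $\nabla f$ is $\ell$-Lipschitz for an absolute $\ell\ge1$. Also $\|\nabla f\|\le C\sqrt T$ and $f(0)-\inf f\le CT$.

**Lemma 3.** *Take $L=\ell$ and $\lambda=1/\sqrt{2k}$, and let $x\in\mathcal O=\{a_T<2\}\cup\{\|z\|>2R\}$. Then $\mathcal S(x)\ge1/(10\ell)$ for $r=\iota_k$. For the two regularizers in Theorem 2(b), $\operatorname{dist}(0,\partial F(x))\ge1/2$.*

*Proof.* Assume $x\in\operatorname{dom}r$. Since $\mathcal O$ is open, it suffices to prove the second claim for $\hat\partial F$.

Recall that $\chi'\le0$. If $\|z\|\ge R$, the radial derivative of $f$ in $z$ is at least $R-C_2\sqrt T\ge1$. If $\|w\|\ge R_0$, the radial derivative in $w$ is at least $R_0-3-\|\psi'\|_\infty\|\phi\|_\infty=1$. Shrinking $z$ or $w$ does not increase $r$, so both claims hold in these cases.

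Otherwise $a_T<2$, and near $x$ we have $f=\frac12\|x\|^2-\sum_jP(a_j)-\sum_j\Gamma_jW_j$. Let $j'$ be the first index with $a_{j'}<3$. Let $I$ consist of the keys and the support of $\theta_{j'}$. We claim that
$$|I|\le k/2,\qquad\partial_if(x)=x_i\ \ (i\notin I),\qquad\|\nabla_If(x)\|\ge1.\tag{7}$$
Only the last part needs proof. Let $j$ be the first index with $a_j<4$.

- If $a_j\ge2$, then $\partial_{a_j}f\le4-P'(a_j)+\|\psi'\|_\infty\bar W\le-1$, since later gates are nondecreasing in $a_j$.
- If $a_j<2$ and $b_j\le2$, then $j=j'$ and $\Gamma_j=1$. The derivative along $\theta_j$ is at most $b_j-3\le-1$.
- If $a_j<2$ and $b_j>2$, then $\partial_{a_j}f\le a_j-\phi'(a_j)\le-1$.

This proves (7).

For $r=\iota_k$, put $t=1/(10\ell)$. If $\|x_{I^c}\|\ge t$, shrinking $x_{I^c}$ shows that $\mathcal S(x)\ge t$. Otherwise $y=x_I-t\nabla_If(x)/\|\nabla_If(x)\|$ is feasible, $\|y-x\|^2\le2t^2$, and
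$$f(x)-f(y)-2\ell\|y-x\|^2\ge t-5\ell t^2=t/2.$$
So $\mathcal S(x)\ge1/(2\sqrt2)\ge t$.

For the other two regularizers, let $v\in\hat\partial F(x)$. If the constraint is present and $\|x\|_0=k$, then at least $k/2$ coordinates of the support lie outside $I$. Each has $|v_i|=|x_i|+\lambda$, so $\|v\|\ge1/2$. In the remaining cases every coordinate direction is feasible. Then $|v_i-\partial_if(x)|\le\lambda$ for all $i$, and $\|v_I\|\ge1-\lambda\sqrt{k/2}=1/2$. ∎

### B.2 The Cost of One Direction

Define a noisy copy of $\theta$ by
$$\tilde\theta=s^{-1/2}\sum_l(1+Z_0+Z_l)\,e_{(l,X_l)}+\zeta,$$
where $Z_0,\dots,Z_s\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I/(sD))$ are independent. Given $\theta$, it has mean $\theta$ and $\mathbb E\|\tilde\theta\|^2=4$.

Consider the following game. In each of $m$ adaptive rounds, a player chooses $J'$ linear forms and sees their values on a fresh noisy copy. The player then outputs $w$ with $\|w\|\le2R_0$, and wins if $\langle\theta,w\rangle>1$.

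**Lemma 4.**

- *(i) If $J'=1$, $D\ge\max\{s,C\}$ and $m\le cs\log D/\log\log D$, the winning probability is at most $D^{-1/4}$.*
- *(ii) If $J'=J\ge3$, $\log D\ge Cs^3$ and $m\le cs\log\log D$, it is at most $\exp(-\frac12\sqrt{\log D})$.*

*Proof.* The set $U=\{i:w_i>1/(2\sqrt s)\}$ has at most $16R_0^2s$ elements. Entries outside $U$ contribute at most $1/2$ to $\langle\theta,w\rangle$. By Cauchy–Schwarz, a win requires $U$ to contain at least $h=\lceil s/(16R_0^2)\rceil$ of the pairs $(l,X_l)$.

We may assume that the forms in each round are orthonormal. After scaling by $\sqrt{sD}$, the reply given $X$ has law $\mathcal N(a,\Sigma)$, with
$$a=\sum_lu_l,\qquad\Sigma=I+aa^\top+\sum_lu_lu_l^\top.$$
Here $u_l=u_l(X_l)\in\mathbb R^{J'}$, and the player chooses the functions $u_l(\cdot)$ subject to $\sum_{l,i}\|u_l(i)\|^2=J'D$. Since $a^\top\Sigma^{-1}a\le1$, we have $(y-a)^\top\Sigma^{-1}(y-a)\ge\frac12y^\top\Sigma^{-1}y-1$. The density of the reply is thus at most
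$$(\det\Sigma)^{-1/2}\exp(-y^\top\Sigma^{-1}y/4).\tag{8}$$

*(i)* Here $1\le\Sigma\le3sD$. If $\sqrt\Sigma\in[2^i,2^{i+1}]$, then (8) is at most $2^{-i}\exp(-y^2/4^{i+2})$, whose integral is less than $8$. Summing over $i$, every reply density is at most $C\log D$ times one fixed probability density.

If replies are drawn from that fixed density, $U$ is independent of $X$. The player then wins with probability at most
$$\binom{|U|}hD^{-h}\le(256eR_0^4/D)^h\le D^{-h/2}.$$
The true winning probability is at most $(C\log D)^mD^{-h/2}\le D^{-h/4}$ for small $c$.

*(ii)* We first reduce to replies that involve at most $J$ of the $X_l$. Among $e_1,\dots,e_J,u_1,\dots,u_s$, choose a basis of largest absolute determinant, as in [2]. Let $\mathcal L$ be the set of indices $l$ that it uses. By Cramer's rule, every $u_l$ has coefficients in $[-1,1]$ in this basis. Therefore $u_lu_l^\top\preceq J(I+\sum_{l'\in\mathcal L}u_{l'}u_{l'}^\top)$.

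Round $u_l$ entrywise to $\bar u_l\in\mathbb Z^J$, and put $\Sigma_{\mathcal L}=I+\sum_{l\in\mathcal L}\bar u_l\bar u_l^\top$. Since $\|u_l-\bar u_l\|^2\le J/4$, there is a constant $C_3$ with
$$C_3^{-1}\Sigma_{\mathcal L}\preceq\Sigma\preceq C_3s^2\Sigma_{\mathcal L}.$$
So (8) is at most $(Cs)^J$ times the density of $\mathcal N(0,2C_3s^2\Sigma_{\mathcal L})$.

Bound this density by the sum over all sets $\mathcal L$ of size at most $J$, of which there are at most $(s+1)^J$. Expanding the product over rounds gives
$$\Pr(\text{win})\le(Cs)^{2Jm}\max_{\mathcal L_1,\dots,\mathcal L_m}\Pr\nolimits_{\mathcal L_1,\dots,\mathcal L_m}(\text{win}).\tag{9}$$
On the right, the sets are fixed in advance, and reply $t$ has law $\mathcal N(0,2C_3s^2\Sigma_{\mathcal L_t})$.

A player who is shown $\bar u_l$ for $l\in\mathcal L_t$ can simulate that reply. Show these vectors one at a time, and fix the player's coins. Each disclosure is a function of a single $X_l$, so the posterior stays uniform on a product $\prod_lS_l$.

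Put $\Lambda=\sqrt{\log D}$, and suppose that $|S_l|=De^{-b}$ before a disclosure about $X_l$. Then $\mathbb E\|u_l\|^2\le Je^b$. Except with probability $e^{-\Lambda}$, we have $\|u_l\|^2\le Je^{b+\Lambda}$, which leaves at most $e^{J(b+\Lambda)}$ values for $\bar u_l$. Among these, the values of conditional probability below $e^{-J(b+\Lambda)-\Lambda}$ have total probability at most $e^{-\Lambda}$. So, except with probability $2e^{-\Lambda}$, the new exponent $b'$ satisfies
$$b'+\Lambda\le(J+2)(b+\Lambda).$$

Assume this for all disclosures, of which there are at most $Jm$. Let $t_0=\log\log D/(4\log(J+2))$. An index $l$ with at most $t_0$ disclosures ends with $b\le(\log D)^{3/4}$, so $|S_l|\ge\sqrt D$. For small $c$ we have $Jm\le ht_0$, so fewer than $h$ indices have more disclosures.

A win therefore requires $(l,X_l)\in U$ for some $l$ with $|S_l|\ge\sqrt D$. By (9),
$$\Pr(\text{win})\le(Cs)^{2Jm}\big(2Jme^{-\Lambda}+16R_0^2sD^{-1/2}\big)\le e^{-\Lambda/2}.$$
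The last step uses that $s\le(\log D)^{1/3}$ and that $D$ is large. ∎

### B.3 The Oracle and the Reduction

Let $c_j(x)=3\chi(\|z\|/R)\chi(\|w\|/R_0)\Gamma_j$, so that $f$ contains the term $-c_j(x)\langle\theta_j,w\rangle$. A sample consists of a variable $\mathsf B\sim\mathrm{Bernoulli}(p)$, noisy copies $\tilde\theta_1,\dots,\tilde\theta_T$, and an offset $\Xi\sim\mathcal N(0,\varsigma^2)$, all drawn independently. Set
$$f(x;\xi)=f(x)+\sum_jc_j(x)\Big\langle\theta_j-\frac{\mathsf B}p\tilde\theta_j,\,w\Big\rangle+\Xi.$$
Values and gradients are unbiased. At each point at most one summand has a nonzero gradient, and $x\mapsto c_j(x)w$ has bounded Jacobian. The gradient variance is thus at most $C/p$. Call a round *informative* if $\mathsf B=1$.

Let $m$ be the largest integer allowed by Lemma 4, using (i) if $J=2$ and (ii) otherwise. Let $\pi$ be the corresponding probability bound. The conditions on $d$ imply the hypotheses on $D$, and $m+1\ge ck\varphi_J(d)$. Consider an algorithm with $N\le T(m+1)/(8p)$ rounds. Treat its output as a query in round $N+1$, so that there are at most $N'=J(N+1)$ points.

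*Removing one value when $J=2$.* Uniformly in $x$,
$$\mathbb E\,|f(x;\xi)-h_R(z)-h_{R_0}(w)-\Xi|\le CT.$$
Given the difference of the two values, the algorithm can simulate the first value as $h_R(z)+h_{R_0}(w)$ plus its own Gaussian offset. The total variation error is at most $CT/\varsigma$ per round. For large $\varsigma$, we may thus assume that it sees only the difference, at a total cost of $1/8$ in probability.

*Two bad events per stage.* Let $\alpha_j$ be the first round containing a point with $\|z\|\le2R$ and $a_j>1$, and put $\alpha_0=1$. Let $\beta_j$ be the first round containing a point with $\|w\|\le2R_0$ and $b_j>1$. These times are infinite if no such round exists.

The first bad event is $\alpha_j\le\min\{\beta_j,N+1\}$. Before round $\min\{\alpha_j,\beta_j\}$, replacing $a_j$ by $0$ changes no reply. The run with this replacement is independent of key $j$. A point with $\|z\|\le2R$ has at most $4R^2$ entries above $1$. So this event has probability at most $4R^2N'/D$.

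The second bad event is that $\beta_j\le N+1$ and at most $m$ informative rounds $t$ satisfy $\alpha_{j-1}\le t<\beta_j$. Before round $\beta_j$, deleting the term $\psi(b_j)\phi(a_j)$ changes no reply. After this deletion, $\theta_j$ enters only through
$$\frac{\mathsf B}p\langle\tilde\theta_j,c_j(x)w\rangle.$$
This expression vanishes in uninformative rounds and before round $\alpha_{j-1}$.

A player in Lemma 4 can therefore draw all the other hidden variables and simulate the modified run. It stops when the run ends or an $(m+1)$-st round of measurements is needed. It then outputs a random one of the queried vectors $w$ with $\|w\|\le2R_0$, including those of the unanswered round. On the bad event, one of these vectors wins. So this event has probability at most $N'\pi$.

*Adding the stages.* Suppose that no bad event occurs and $\alpha_T\le N+1$. Backward induction gives $\alpha_{j-1}<\beta_j<\alpha_j$ for all $j$, with at least $m+1$ informative rounds in each of the disjoint intervals $[\alpha_{j-1},\beta_j)$. By Markov's inequality, so many informative rounds occur with probability at most $pN/(T(m+1))\le1/8$.

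If $\alpha_T>N+1$, the output lies in $\mathcal O$. Hence
$$\Pr(\hat x\notin\mathcal O)\le\tfrac14+TN'\big(4R^2/D+\pi\big).\tag{10}$$

*Rescaling.* Put $\gamma=20\ell\epsilon$ and $\rho=\gamma\ell/L$, and use the samples $\gamma\rho f(x/\rho;\xi)$. The mean loss is $L$-smooth, the weight $\lambda$ becomes $\gamma/\sqrt{2k}$, and both stationarity measures are multiplied by $\gamma$. By Lemma 3, they are at least $2\epsilon$ on $\rho\mathcal O$.

The gap is at most $CT\epsilon^2/L$, the gradient norm is at most $C\epsilon\sqrt T$, and the variance is at most $C\epsilon^2/p$. Assumption 1 therefore holds with
$$p=C\epsilon^2/\sigma^2\le1,\qquad T=\big\lfloor\min\{s,\ cL\Delta/\epsilon^2,\ cM^2/\epsilon^2\}\big\rfloor\ge1.$$

With these choices, $TN'\le Ck^3(\sigma/\epsilon)^2\varphi_J(d)$. For $J=2$, this is at most $Cd^{3/16}\log d$, while $4R^2/D+\pi\le Cd^{-15/64}$. For $J\ge3$, it is at most $C\log^2d$, while $4R^2/D+\pi\le\exp(-\frac13\sqrt{\log d})$. In both cases, (10) is at most $1/2$ once the constant in the condition on $d$ is large.

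The same bound then holds for some fixed choice of keys and directions. Finally, $T(m+1)/(8p)$ is at least the quantity (2) for small $c$. ∎
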